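# Norm stability of solution sets in convex multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex multistage stochastic programs in $L_p$-spaces with Lipschitz costs, polyhedral constraints and relatively complete recourse. Fiedler and Römisch showed that, if a level set is bounded, the solution set is weakly upper semicontinuous under perturbations of the data. We prove that under the same hypotheses it is Hausdorff upper semicontinuous in norm, without uniqueness, strict convexity or a growth condition. Under a structural condition, which is implied by their hypothesis and also covers right-hand-side models with complete recourse, it is necessary and sufficient that the solution set be nonempty and bounded. The filtration may be perturbed as well, if the conditional expectations converge and either the solution is unique or a one-sided uniform condition holds. No general rate of convergence exists.

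**Keywords:** Multistage stochastic programs, strong convergence, well-posedness, convergence of filtrations.

## 1. Introduction

Let $(\Omega,\Sigma,\mu)$ be a probability space with a filtration $\mathcal F=(\mathcal F_t)_{t=1}^T$ and an adapted data process $\xi=(\xi_1,\dots,\xi_T)$. We consider the program

$$\text{minimize } f(x):=E[f_0(x_1,\dots,x_T)] \tag{1.1}$$

subject to

$$A_tx_t=g_t(x_1,\dots,x_{t-1},\xi_t),\quad x_t\in C_t\ \text{ a.s.},\quad x_t\in L_{p_t}(\Omega,\mathcal F_t,\mu;\mathbb R^{n_t}),\quad t=1,\dots,T. \tag{1.2}$$

Here $f_0$ is convex and Lipschitz, the sets $C_t$ are polyhedra, and $g_t$ is affine in the decisions and in the data separately.

Fiedler and Römisch [5, theorem 3.1] keep $\mathcal F$ fixed and assume $1<p_t<\infty$, relatively complete recourse and a bounded level set. They show that the optimal value satisfies a Lipschitz estimate, that solutions persist, and that perturbed solutions have subsequences converging *weakly* to solutions of the original program.

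For linear models, Heitsch, Römisch and Strugarek [8] admit perturbed filtrations in the estimate of the value. Heitsch and Römisch [7] extend the convergence of solutions to that setting, again in weak topologies and under level-boundedness, and also estimate sets of approximate solutions. These two papers are the closest successors of [5]. Further results on optimal values are given in [13] and, for the nested distance, in [16]. Approximations of the information structure are studied in [3]. Continuity results and error bounds for solutions, with bounded feasible sets and regularity conditions on the conditional distributions, appear in [18]. The usual route from weak to strong convergence is strict convexity or extremality [17], which is not available for a general program (1.1)–(1.2).

Weak convergence leaves open whether a perturbed optimal policy is close to any optimal policy, since it could oscillate around one. We show that it is close to one. Theorem 3.1 improves [5, theorem 3.1] in three ways.

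1. Under the hypotheses of [5], the norm distance from the perturbed solutions to the original solution set tends to zero. The same holds for approximate solutions.
2. Under the structural condition (A5) below, the bounded level set is replaced by a nonempty bounded solution set, which is also necessary. The hypothesis of [5] implies (A5). It cannot hold for standard complete recourse at a stage with infinitely many scenarios, whereas ours can.
3. The filtration may vary, except at certain initial stages with finitely many scenarios. Convergence of conditional expectations suffices if the solution is unique. Otherwise we add a one-sided uniform condition, which cannot be weakened in general.

To our knowledge, the norm convergence to a non-singleton solution set is new in this generality, even for a fixed filtration. The Lipschitz estimate for the value follows the method of [5].

Section 2 shows that asymptotically minimizing adapted processes approach the solution set in probability. This needs no convexity. Section 3 contains the main theorem, its comparison with [5], the linear case and examples.

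## 2. A stability result for minimization over adapted processes

All $\sigma$-algebras are taken to contain the null sets. For $v=(v_1,\dots,v_T)\in\mathbb R^n=\prod_t\mathbb R^{n_t}$ we write $v_{[t]}=(v_1,\dots,v_t)$, and $|\cdot|$ is the Euclidean or the operator norm. Let $N(\mathcal F)$ be the set of $\mathcal F$-adapted processes, and let $d_0(x,y):=E\min\{1,|x-y|\}$.

Fix a filtration $\mathcal F^0$ and an $\mathcal F^0_T\otimes\mathcal B(\mathbb R^n)$-measurable function $h:\Omega\times\mathbb R^n\to[0,\infty]$. Put

$$m:=\inf\{Eh(x):x\in N(\mathcal F^0)\},\qquad S:=\{x\in N(\mathcal F^0):Eh(x)=m\}. \tag{2.1}$$

Let $x^k$ be random vectors in $\mathbb R^n$ and $c^k$ real random variables. We call $(x^k,c^k)$ *majorizing* if $|x^k|\le c^k$ and, for almost every $\omega$, each cluster point $(v,a)\in\mathbb R^n\times\mathbb R$ of $(x^k(\omega),c^k(\omega))$ satisfies $h(\omega,v)\le a$. In applications $c^k$ is the perturbed cost of $x^k$.

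We use the following lemma [11]. If $\mathcal G$-measurable random vectors $Y^k$ satisfy $\sup_k|Y^k|<\infty$ a.s., then there are $\mathcal G$-measurable indices $k_1<k_2<\dots$ such that $Y^{k_j}$ converges a.s. Such conditional compactness arguments are established tools for proving existence of solutions [4, 10, 15]. The new assertion below is (2.2).

**PROPOSITION 2.1**

*Let $x^k\in N(\mathcal F^0)$ and let $(x^k,c^k)$ be majorizing. Then $m\le\liminf Ec^k$. If $Ec^k\to m<\infty$, then $S\ne\emptyset$ and*

$$d_0(x^k,S)\to0. \tag{2.2}$$

*Proof*

Write $\mathcal F=\mathcal F^0$ and let $\mathcal F_0$ be trivial. For $0\le t\le T$, let $N_t$ consist of the processes $z$ such that $z_s$ is $\mathcal F_{\max\{s,t\}}$-measurable for every $s$. For an $\mathcal F_t$-measurable $y=(y_1,\dots,y_t)$, let $m(y)$ and $S(y)$ be the infimum and the set of minimizers of $Eh$ on $N_t(y):=\{z\in N_t:z_{[t]}=y\}$.

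We prove the following by backward induction on $t$. Whenever $(x^k,c^k)$ is majorizing, $x^k\in N_t$ and $x^k_{[t]}\to y$ a.s.,

- (a) $m(y)\le\liminf Ec^k$;
- (b) if $Ec^k\to m(y)<\infty$, then $S(y)\neq\emptyset$ and $d_0(x^k,S(y))\to0$.

The case $t=0$ is the proposition. For $t=T$ we have $N_T(y)=\{y\}$ and $h(y)\le\liminf c^k$ a.s. So (a) follows from Fatou's lemma, and (b) is clear.

Assume (a) and (b) for $t$. Let $x^k\in N_{t-1}$ and $x^k_{[t-1]}\to y$ a.s. We may suppose $\liminf Ec^k<\infty$. Put
$$e^k:=E[c^k|\mathcal F_t],\qquad \ell:=\liminf e^k .$$
Then $|x^k_t|\le e^k$ and $E\ell\le\liminf Ec^k$.

Choose $\mathcal F_t$-measurable indices $k_1<k_2<\dots$ with $e^{k_j}\le\ell+1/j$. By the quoted lemma we can refine them so that $x_t^{k_j}\to y_t$ a.s. for some $\mathcal F_t$-measurable $y_t$. The sequence $(x^{k_j},c^{k_j})$ is majorizing, $x^{k_j}\in N_t$, and $Ec^{k_j}=Ee^{k_j}$. Since $N_t(y,y_t)\subseteq N_{t-1}(y)$, the induction hypothesis gives

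$$m(y)\le m(y,y_t)\le\liminf_j Ec^{k_j}\le\limsup_j Ec^{k_j}\le E\ell\le\liminf_k Ec^k. \tag{2.3}$$

This proves (a).

Now let $Ec^k\to m(y)<\infty$. By (2.3), $Ee^k\to E\ell$. Also $E(\ell-e^k)^+\to0$ by dominated convergence, so $e^k\to\ell$ in $L_1$. It is enough to prove (b) along some subsequence of an arbitrary subsequence. We may therefore assume $e^k\to\ell$ a.s. Define

$$\delta^k:=\operatorname*{ess\,inf}_{z\in S(y)}E[\min\{1,|x^k-z|\}\,|\,\mathcal F_t],\qquad\delta:=\limsup_k\delta^k,$$

with $\delta^k:=1$ if $S(y)$ is empty.

Since $e^k\to\ell$, we can select the indices above so that, in addition, $\delta^{k_j}\ge\delta-1/j$. Equality now holds throughout (2.3). Hence (b) for $t$ applies to $(x^{k_j},c^{k_j})$. It yields processes $z^j\in S(y,y_t)\subseteq S(y)$ with $d_0(x^{k_j},z^j)\to0$. In particular $S(y)\neq\emptyset$.

Each event $\{k_j=k\}$ belongs to $\mathcal F_t$. Therefore
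$$\delta-1/j\le\delta^{k_j}\le E[\min\{1,|x^{k_j}-z^j|\}\,|\,\mathcal F_t].$$
Taking expectations gives $\delta=0$ a.s., and so $E\delta^k\to0$.

It remains to identify $E\delta^k$. Let $z,z'\in S(y)$ and $B\in\mathcal F_t$. The processes $z1_B+z'1_{B^c}$ and $z'1_B+z1_{B^c}$ belong to $N_{t-1}(y)$, and their costs add up to $2m(y)$. Hence both lie in $S(y)$. The family defining $\delta^k$ is thus directed downwards, which gives $E\delta^k=d_0(x^k,S(y))$. This proves (b). □

Suppose that $h(\omega,\cdot)$ is lower semicontinuous, $h(\omega,v)\ge|v|$ and $m<\infty$. Then proposition 2.1 applies to any minimizing sequence with $c^k=h(x^k)$. In particular, minimizers exist.

For a sequence of filtrations $\mathcal F^k$ we consider two conditions. They are variants of the convergence notions of Kudō [14] and Boylan [2].

**(F1)** $E[Z|\mathcal F_t^k]\to E[Z|\mathcal F^0_t]$ in $L_1$ for all $t$ and all $Z\in L_1(\mathcal F_T^0)$.

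**(F2)** $\alpha_k:=\max_t\sup_{B\in\mathcal F_t^k}E\big|1_B-E[1_B|\mathcal F^0_t]\big|\to0$.

**PROPOSITION 2.2**

*Let $x^k\in N(\mathcal F^k)$ and let $(x^k,c^k)$ be majorizing.*

(i) *Under (F1), $m\le\liminf Ec^k$.*

(ii) *Assume (F1) and $Ec^k\to m<\infty$. If $x^k_{[t]}$ converges in probability to an $\mathcal F_t^0$-measurable $y$, then $y=z_{[t]}$ for some $z\in S$. If $S=\{x^0\}$, then $d_0(x^k,x^0)\to0$.*

(iii) *Assume (F2) and $Ec^k\to m<\infty$. Then $S\neq\emptyset$ and $d_0(x^k,S)\to0$.*

*Proof*

For (i) and (ii) we use the standard passage to randomized policies (cf. [1]). We may assume that $Ec^k$ has a finite limit. Then $(x^k,c^k)$ is tight. By compactness for stable convergence [6, chapters 2 and 3], there are a subsequence and a probability kernel $\nu$ from $\Omega$ to $\mathbb R^{n+1}$ such that

$$E\theta(\cdot,x^k,c^k)\to E\int\theta(\cdot,v,a)\,\nu(\cdot\,;dv,da) \tag{2.4}$$

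for every bounded measurable $\theta$ that is continuous in $(v,a)$.

Take $\theta=\min\{1,\inf_{j\ge i}|(v,a)-(x^j(\omega),c^j(\omega))|\}$ for $i=1,2,\dots$. This shows that $\nu(\omega)$ is carried by the cluster points of the sequence. Taking $\theta=\min\{a^+,r\}$ and letting $r\to\infty$, we obtain
$$E\int h\,d\nu\le E\int a\,d\nu\le\lim Ec^k .$$

Let $\lambda$ be the conditional distribution of $v$ given $\mathcal F^0_T$ under $\mu\otimes\nu$. Let $Z$ be bounded and $\mathcal F_T^0$-measurable, and let $\theta$ be a bounded continuous function of $v_{[t]}$. Since $E[Z\theta(x^k_{[t]})]=E[E[Z|\mathcal F_t^k]\theta(x^k_{[t]})]$, conditions (F1) and (2.4) give
$$E\Big[Z\int\theta\,d\lambda\Big]=E\Big[E[Z|\mathcal F^0_t]\int\theta\,d\lambda\Big].$$
Thus the $v_{[t]}$-marginal of $\lambda$ is $\mathcal F^0_t$-measurable.

By successive disintegration, $\lambda$ is a product of kernels, the $t$-th of which is measurable for $\mathcal F_t^0$ and $v_{[t-1]}$ jointly. Represent each kernel by a uniform random variable [12, lemma 3.22]. This gives a jointly measurable $z(\omega,u)$, $u\in[0,1]^T$, such that $z(\cdot,u)\in N(\mathcal F^0)$ for every $u$, and $z(\omega,\cdot)$ has law $\lambda(\omega)$ for almost every $\omega$. Consequently
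$$m\le\int Eh(z(\cdot,u))\,du=E\int h\,d\nu\le\lim Ec^k,$$
which is (i).

If the limit equals $m$, then $z(\cdot,u)\in S$ for almost every $u$. The two claims in (ii) follow from (2.4) with $\theta=\min\{1,|v_{[t]}-y|\}$ and $\theta=\min\{1,|v-x^0|\}$, because the argument applies to every subsequence.

For (iii), put
$$\rho_k:=(\alpha_k+1/k)^{-1/2},\qquad Y^k_t:=x^k_t1_{\{|x_t^k|\le\rho_k\}},\qquad \hat x^k_t:=E[Y_t^k|\mathcal F_t^0].$$
Markov's inequality gives $\mu(Y^k\ne x^k)\to0$. Each coordinate $Y$ of $Y^k$ satisfies $Y=-\rho_k+\int_{-\rho_k}^{\rho_k}1_{\{Y>s\}}ds$. Hence $E|Y^k-\hat x^k|\le2n\rho_k\alpha_k\to0$.

Set $\hat c^k:=c^k+|Y^k-\hat x^k|\ge|\hat x^k|$. Then $E\hat c^k\to m$. Every subsequence has a further one along which $(\hat x^k-x^k,\hat c^k-c^k)\to0$ a.s. Along it, $(\hat x^k,\hat c^k)$ is majorizing, and proposition 2.1 applies. □

For bounded decisions, stability of the value therefore implies stability of the solutions. In the next statement the infinite values of $H$ may encode arbitrary closed constraints, including integrality.

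**COROLLARY 2.3**

*Let $V\subset\mathbb R^n$ be compact and $H:V\times\mathbb R^r\to[0,\infty]$ lower semicontinuous. Assume (F2), and let $\xi^k\to\xi^0$ in probability, with $\xi^0$ being $\mathcal F^0_T$-measurable. Suppose that the infimum $\varphi_0$ of $EH(x,\xi^0)$ over $V$-valued $x\in N(\mathcal F^0)$ is finite. If $V$-valued $x^k\in N(\mathcal F^k)$ satisfy $EH(x^k,\xi^k)\to\varphi_0$, then their $L_p$-distance to the set of minimizers tends to zero for every $p<\infty$.*

*Proof*

Pass to subsequences with $\xi^k\to\xi^0$ a.s. With $a:=\max_V|v|$, apply proposition 2.2(iii) to $h=H(\cdot,\xi^0)+a$, extended by $+\infty$ outside $V$, and to $c^k=H(x^k,\xi^k)+a$. □

## 3. Stability of multistage stochastic programs

Fix an ambient filtration $(\Sigma_t)$ and exponents $1\le p_t<\infty$. Let $X:=\prod_tL_{p_t}(\Omega,\Sigma_t,\mu;\mathbb R^{n_t})$, with norm $\|x\|:=\max_t\|x_t\|_{p_t}$. The data belong to a product $P_d$ of normed spaces of $\Sigma_t$-measurable random vectors, with the maximum norm $\|\cdot\|_*$. Put $C:=\prod_tC_t$. The first four assumptions are those of [5].

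**(A1)** Each $C_t$ is a nonempty convex polyhedron.

**(A2)** $f_0$ is convex and Lipschitz continuous on $C$.

**(A3)** $g_t(v_{[t-1]},\xi_t)=b_t(\xi_t)-\sum_{i<t}A_{ti}(\xi_t)v_i\in\mathbb R^{s_t}$, with $b_t$ and $A_{ti}$ affine. There is a constant $L_g$ such that, for all $x,y\in X$ and $\xi,\eta\in P_d$,

$$\begin{aligned}
\|g_t(x_{[t-1]},\xi_t)\|_{p_t}&\le L_g(1+\|x\|)(1+\|\xi\|_*),\\
\|g_t(x_{[t-1]},\xi_t)-g_t(y_{[t-1]},\xi_t)\|_{p_t}&\le L_g(1+\|\xi\|_*)\max_{i<t}\|x_i-y_i\|_{p_i},\\
\|g_t(x_{[t-1]},\xi_t)-g_t(x_{[t-1]},\eta_t)\|_{p_t}&\le L_g(1+\|x\|)\|\xi-\eta\|_*.
\end{aligned}$$

**(A4)** Data are taken from the set $P$ of those $\xi\in P_d$ for which, a.s., $g_t(v_{[t-1]},\xi_t)\in A_t(C_t)$ for all $v\in C$ and all $t$.

In [5] the norm on the left of (A3) is introduced as the $L_1$-norm, but it is used in the proof as the $L_{p_t}$-norm. We follow the proof. With the $L_1$-norm, even the constraint $x_1=\xi_1$ could be infeasible.

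A *parameter* is a pair $\pi=(\xi,\mathcal F)$ such that $\xi\in P$, $\mathcal F_t\subseteq\Sigma_t$ and $\xi$ is $\mathcal F$-adapted. We denote the feasible set, the value and the solution set of (1.1)–(1.2) by $M(\pi)$, $\varphi(\pi)$ and $\psi(\pi)$. The setting of [5] is $\mathcal F=(\Sigma_t)$. The choice $\Sigma_t=\Sigma$ allows arbitrary filtrations.

Fix $\pi^0=(\xi^0,\mathcal F^0)$. Let $K_t:=\{d\in\operatorname{rec}C_t:A_td=0\}$, where rec denotes the recession cone.

**(A5)** There are integers $0\le t_0\le t_1\le T$ such that

- for $t\le t_0$, $\mathcal F_t^0$ is finite up to null sets;
- for $t_0<t\le t_1$, $K_t=\{0\}$;
- for $t>t_1$, $p_t=p:=\min_ip_i$, and $A_{ti}$ does not depend on $\xi_t$ when $i>t_1$.

With equal exponents, (A5) holds if only the right-hand sides are random ($t_0=t_1=0$). It also holds for two-stage models with a deterministic first stage ($t_0=t_1=1$). Proposition 3.2 shows that it holds in the setting of [5].

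We admit the parameters with $\mathcal F_t=\mathcal F^0_t$ for $t\le t_0$. For these, $\pi^k\to\pi^0$ means that $\|\xi^k-\xi^0\|_*\to0$ and (F1) holds. Let $\|\cdot\|_\circ$ be the norm obtained from $\|\cdot\|$ by replacing $p_t$ with $1$ for $t>t_1$.

**THEOREM 3.1**

*Assume (A1)–(A5), and let $\psi(\pi^0)$ be nonempty and bounded in $X$. Let $\pi^k\to\pi^0$. Then:*

(i) *$\varphi(\pi^k)\to\varphi(\pi^0)$. Moreover, $\varphi(\cdot,\mathcal F^0)$ is Lipschitz on a neighbourhood of $\xi^0$ in the set of $\mathcal F^0$-adapted elements of $P$.*

(ii) *$\psi(\pi^k)\neq\emptyset$ for large $k$.*

*Suppose in addition that (F2) holds, as it does if $\mathcal F^k=\mathcal F^0$, or that $\psi(\pi^0)$ is a singleton. Then:*

(iii) $\displaystyle\sup_{x\in\psi(\pi^k)}\ \inf_{z\in\psi(\pi^0)}\|x-z\|\to0.$

(iv) *If $x^k\in M(\pi^k)$ and $f(x^k)-\varphi(\pi^k)\to0$, then $\inf_{z\in\psi(\pi^0)}\|x^k-z\|_\circ\to0$.*

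*Proof*

*Step 1: restoring feasibility.* As in [5], put $B_t(y):=\{v\in C_t:A_tv=y\}$. By Hoffman's theorem [9] there is $\kappa\ge1$ such that $B_t$ is Hausdorff–Lipschitz on $A_t(C_t)$ with constant $\kappa$. In particular, the projection of $u$ onto $B_t(y)$ is continuous in $(u,y)$. After enlarging $\kappa$, the point of least norm in $B_t(y)$ satisfies

$$|v|\le\kappa(1+|y|). \tag{3.1}$$

If $K_t=\{0\}$, the sets $B_t(y)$ are bounded, and we may assume that all their points satisfy (3.1).

Let $x\in M(\xi,\mathcal F)$, let $(\eta,\mathcal F')$ be a parameter, and let $u\in X$ be $\mathcal F'$-adapted. Define $y_t$ recursively as the projection of $u_t$ onto $B_t(g_t(y_{[t-1]},\eta_t))$, which is nonempty by (A4). Then
$$|y_t-x_t|\le2|u_t-x_t|+\kappa|g_t(y_{[t-1]},\eta_t)-g_t(x_{[t-1]},\xi_t)|.$$
By (A3) and induction, $y\in M(\eta,\mathcal F')$ and

$$\|y-x\|\le\Lambda\big(\|u-x\|+(1+\|x\|)\|\eta-\xi\|_*\big), \tag{3.2}$$

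where $\Lambda$ can be chosen uniformly for $\eta$ in bounded sets.

*Step 2: coercivity.* For $t>t_1$ put $(Dv)_t:=A_tv_t+\sum_{t_1<i<t}A_{ti}v_i$. By (A5), $D$ is a deterministic linear map. We have

$$\begin{gathered}\text{no }d\in\operatorname{rec}C\setminus\{0\}\text{ satisfies }d_{[t_1]}=0,\ Dd=0\text{ and}\\ f_0(v+\lambda d)\le f_0(v)\text{ for all }v\in C,\ \lambda>0.\end{gathered} \tag{3.3}$$

Indeed, adding multiples of such a $d$ to a solution would make $\psi(\pi^0)$ unbounded. The rest of steps 2 and 3 uses the hypothesis on $\psi(\pi^0)$ only through (3.3).

We claim that there are $\gamma,\Gamma>0$ with

$$\gamma|v|\le f_0(v)+\Gamma(1+|v_{[t_1]}|+|Dv|),\qquad v\in C. \tag{3.4}$$

Otherwise there are $v^j\in C$ violating (3.4) for $\gamma=1/j$ and $\Gamma=j$. As $f_0$ has linear growth, it follows that
$$|v^j|\to\infty,\qquad |v^j_{[t_1]}|+|Dv^j|=o(|v^j|),\qquad \limsup f_0(v^j)/|v^j|\le0 .$$
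Let $d$ be a cluster point of $v^j/|v^j|$. Then $d\in\operatorname{rec}C\setminus\{0\}$, $d_{[t_1]}=0$ and $Dd=0$. Applying convexity at the points $(1-\lambda/|v^j|)v+(\lambda/|v^j|)v^j$ gives $f_0(v+\lambda d)\le f_0(v)$. This contradicts (3.3).

*Step 3: truncated programs.* Put $\beta(x):=\max_{t\le t_0}\|x_t\|_\infty$, with $\beta=0$ if $t_0=0$. For $R\ge0$ let $M_R(\pi):=\{x\in M(\pi):\beta(x)\le R\}$, and let $\varphi_R$ and $\psi_R$ be the corresponding value and solution set. Define

$$w_t(\xi):=\begin{cases}R,&t\le t_0,\\ \kappa\big(1+|b_t(\xi_t)|+\sum_{i<t}|A_{ti}(\xi_t)|\,w_i(\xi)\big),&t>t_0,\end{cases}\qquad W(\xi):=1+\sum_tw_t(\xi).$$

Apply (A3) to $x=0$ and to processes with a single nonzero coordinate $w$, a $\Sigma_i$-measurable element of $L_{p_i}$. This shows that $b_t(\xi_t)$ is Lipschitz in $\xi$ with values in $L_{p_t}$, and that
$$\begin{aligned}\big\||A_{ti}(\xi_t)|w\big\|_{p_t}&\le n_iL_g(1+\|\xi\|_*)\|w\|_{p_i},\\ \big\||A_{ti}(\xi_t)-A_{ti}(\eta_t)|w\big\|_{p_t}&\le n_iL_g(2+\|w\|_{p_i})\|\xi-\eta\|_* .\end{aligned}$$
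By induction, the maps $\xi\mapsto w_t(\xi)\in L_{p_t}$ and $\xi\mapsto W(\xi)\in L_p$ are continuous and bounded on bounded sets.

Let $G_\xi(\omega)$ be the closed set of those $v\in C$ that satisfy the equations in (1.2) at $\xi(\omega)$ and $|v_t|\le R$ for $t\le t_0$. Let $v\in G_\xi(\omega)$. By (3.1) and induction, $|v_t|\le w_t$ for $t\le t_1$. For $t>t_1$ we then get
$$|(Dv)_t|=\Big|b_t(\xi_t)-\sum_{i\le t_1}A_{ti}(\xi_t)v_i\Big|\le w_t .$$
In view of (3.4), the integrand

$$h_\xi(\omega,v):=\begin{cases}\gamma^{-1}\big(f_0(v)+\Gamma W(\xi)(\omega)\big),&v\in G_\xi(\omega),\\+\infty,&\text{otherwise},\end{cases}$$

satisfies $h_\xi(\omega,v)\ge|v|$. It is lower semicontinuous in $v$.

Let $\pi=(\xi,\mathcal F)$ and $M_R(\pi)\ne\emptyset$. By proposition 2.1, $Eh_\xi$ attains its minimum on $N(\mathcal F)$. Every minimizer $x$ is integrable. We show that it satisfies

$$|x_t|\le w_t(\xi)\quad(t\le t_1),\qquad|x_t|\le\Gamma'\sum_{s\le t}E[W(\xi)|\mathcal F_s]\quad(t>t_1), \tag{3.5}$$

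with $\Gamma'$ independent of $\pi$ and $R$. The first bound was proved above.

Fix $t>t_1$. Put $z_{[t-1]}:=x_{[t-1]}$, and for $s\ge t$ let $z_s$ be the point of least norm in $B_s(g_s(z_{[s-1]},\xi_s))$. By (3.1),
$$|z_s|\le w_s+\kappa\sum_{t_1<i<s}|A_{si}||z_i| .$$
These matrices are constant. Hence $|z|$ and $|f_0(z)|$ are at most a constant times $W+|x_{[t-1]}|$.

For each $B\in\mathcal F_t$, the process $z1_B+x1_{B^c}$ is adapted and takes values in $G_\xi$. Optimality of $x$ therefore gives $E[f_0(x)|\mathcal F_t]\le E[f_0(z)|\mathcal F_t]$. It follows that
$$\gamma|x_t|\le E[f_0(x)+\Gamma W|\mathcal F_t]\le\text{const}\cdot\big(E[W|\mathcal F_t]+|x_{[t-1]}|\big).$$
Since $w_i\le E[W|\mathcal F_i]$, induction on $t$ proves (3.5).

By (3.5) and (A5), every minimizer belongs to $X$. Thus $\psi_R(\pi)$ is nonempty and coincides with the set of minimizers of $Eh_\xi$ on $N(\mathcal F)$. It is bounded in $X$, uniformly for $\xi$ in bounded sets.

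*Step 4: convergence of the truncated programs.* On the $\mathcal F^0_t$-measurable vectors with $t\le t_0$, all norms are equivalent. So $R_0:=\sup\{\beta(z):z\in\psi(\pi^0)\}$ is finite. Fix $R:=R_0+1$. Then $\psi_R(\pi^0)=\psi(\pi^0)$.

Take $x^0\in\psi(\pi^0)$. By (F1) and uniform integrability, $u^k_t:=E[x^0_t|\mathcal F_t^k]\to x_t^0$ in $L_{p_t}$. By (3.2) there are $y^k\in M(\pi^k)$ with $y^k\to x^0$ in $X$. In particular, $\beta(y^k)<R$ for large $k$. Hence

$$\psi_R(\pi^k)\neq\emptyset\ \text{ for large }k,\qquad\limsup\varphi_R(\pi^k)\le\varphi(\pi^0). \tag{3.6}$$

Now let $x^k\in M_R(\pi^k)$, possibly along a subsequence, with $\limsup f(x^k)\le\varphi(\pi^0)$. We claim that

$$f(x^k)\to\varphi(\pi^0),\qquad\limsup\beta(x^k)\le R_0, \tag{3.7}$$

and, under the additional hypothesis of (iii) and (iv), that

$$d_0(x^k,\psi(\pi^0))\to0. \tag{3.8}$$

Every subsequence has a further one along which $b_t(\xi_t^k)$, $A_{ti}(\xi^k_t)$ and $W(\xi^k)$ converge a.s. to their values at $\xi^0$, and $x^k_{[t_0]}$ converges uniformly. It suffices to argue along such a subsequence.

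There, $(x^k,c^k)$ with $c^k:=h_{\xi^k}(x^k)$ is majorizing for $h=h_{\xi^0}$. By step 3, this $h$ has $S=\psi(\pi^0)$ and $m=\gamma^{-1}(\varphi(\pi^0)+\Gamma EW(\xi^0))$. Thus $\limsup Ec^k\le m$, and proposition 2.2(i) gives $Ec^k\to m$. This is the first part of (3.7).

By proposition 2.2(ii), the limit of $x^k_{[t_0]}$ equals $z_{[t_0]}$ for some $z\in\psi(\pi^0)$. This gives the second part. Finally, (3.8) follows from proposition 2.2(ii) if $S$ is a singleton, and from proposition 2.2(iii) under (F2).

*Step 5: removing the truncation.* Let $x^k\in M(\pi^k)$, possibly along a subsequence, with $\limsup f(x^k)\le\varphi(\pi^0)$. We claim that $\beta(x^k)\le R$ for large $k$.

Otherwise, for infinitely many $k$, the segment from $y^k$ to $x^k$ contains a point $\tilde x^k$ with $\beta(\tilde x^k)=R$. By convexity, $\tilde x^k\in M_R(\pi^k)$ and $\limsup f(\tilde x^k)\le\varphi(\pi^0)$. This contradicts (3.7).

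By this claim and (3.6), for large $k$ no point of $M(\pi^k)\setminus M_R(\pi^k)$ has cost at most $\varphi_R(\pi^k)$. Hence

$$\psi(\pi^k)=\psi_R(\pi^k)\ne\emptyset\quad\text{for large }k. \tag{3.9}$$

This is (ii). Together with (3.6) and (3.7), it gives $\varphi(\pi^k)\to\varphi(\pi^0)$.

Since (3.9) holds for every sequence $(\xi^k,\mathcal F^0)\to\pi^0$, there is a bounded neighbourhood $U$ of $\xi^0$ on which $\psi(\cdot,\mathcal F^0)$ is nonempty and uniformly bounded. For $\xi,\eta\in U$, apply (3.2) with $u=x\in\psi(\xi,\mathcal F^0)$. Then (A2) gives
$$\varphi(\eta,\mathcal F^0)\le\varphi(\xi,\mathcal F^0)+\text{const}\cdot\|\eta-\xi\|_* .$$
By symmetry, (i) follows.

*Step 6: convergence in norm.* Let $x^k$ be as in (iv). By step 5 and (3.8), $x^k\in M_R(\pi^k)$ for large $k$, and there are $z^k\in\psi(\pi^0)$ with $x^k-z^k\to0$ in probability.

For $t\le t_1$ we have $|x^k_t-z_t^k|\le w_t(\xi^k)+w_t(\xi^0)$, and the right side converges in $L_{p_t}$. Vitali's theorem gives $\|x^k_t-z^k_t\|_{p_t}\to0$.

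Suppose that $x^k\in\psi(\pi^k)$. The variables $W(\xi^k)^p$ are uniformly integrable, and hence so are all their conditional expectations. By (3.5), (3.9) and Jensen's inequality, $|x_t^k-z_t^k|^p$ is uniformly integrable for $t>t_1$. Thus $\|x^k-z^k\|\to0$. As the solutions $x^k$ were arbitrary, this proves (iii).

In general, $\Delta_k:=f_0(x^k)-f_0(z^k)$ tends to zero in probability, and $E\Delta_k\to0$. Moreover,
$$0\le\gamma|x^k|\le\Delta_k+f_0(z^k)+\Gamma W(\xi^k).$$
The last two terms are uniformly integrable. So the negative parts of $\Delta_k$ are uniformly integrable, and therefore $\Delta_k\to0$ in $L_1$. The same inequality now shows that $|x^k|$ is uniformly integrable. Hence $E|x^k-z^k|\to0$, which proves (iv). □

We next verify that theorem 3.1 contains the main result of [5].

**PROPOSITION 3.2**

*Assume (A1)–(A4), $\mathcal F^0=(\Sigma_t)$ and $p_t>1$ for all $t$. Suppose that $\{x\in M(\pi^0):f(x)\le c\}$ is bounded for some $c>\varphi(\pi^0)$. Then $\psi(\pi^0)$ is nonempty and bounded, and (A5) holds with $t_1=T$. Thus theorem 3.1 applies, with $\|\cdot\|_\circ=\|\cdot\|$.*

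*Proof*

The level set is nonempty and weakly compact, and $f$ is weakly lower semicontinuous on it. This gives the first assertion.

Let $t_0$ be the number of stages $t$ for which $\Sigma_t$ is finite up to null sets. Suppose that $t>t_0$ and $0\ne d\in K_t$. Choose $E_j\in\Sigma_t$ with $0<\mu(E_j)\to0$, a point $x\in M(\pi^0)$ with $f(x)<c$, and $r>0$. Obtain $u^j$ from $x$ by adding $r\mu(E_j)^{-1/p_t}1_{E_j}d$ to $x_t$.

Let $y^j\in M(\pi^0)$ be constructed from $u^j$ as in step 1. Then $y^j_{[t]}=u^j_{[t]}$, and $y^j=x$ outside $E_j$. By (3.2),
$$r|d|\le\|y^j-x\|\le\Lambda r|d| .$$
Since all $p_s>1$, Hölder's inequality gives $E|y^j-x|\to0$. Thus $f(y^j)<c$ for large $j$. As $r$ is arbitrary, the level set is unbounded, a contradiction. Hence $K_t=\{0\}$ for all $t>t_0$. □

*Remark 3.3*

Let all $p_t>1$ and $\mathcal F^k=\mathcal F^0$. A bounded solution set is weakly compact, so (iii) implies the weak upper semicontinuity asserted in [5]. Conversely, persistence and weak upper semicontinuity, applied to the constant sequence $\pi^k=\pi^0$, force $\psi(\pi^0)$ to be nonempty and bounded. Under (A1)–(A5), our hypothesis on $\psi(\pi^0)$ is therefore *necessary and sufficient* for the conclusions of [5, theorem 3.1]. For abstract convex programs it is not sufficient [5, example 2.4].

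Convexity of $f_0$ was used only in step 2 when $t_1<T$ and in step 5 when $t_0>0$. If $K_t=\{0\}$ for all $t$, for instance if $C$ is bounded, theorem 3.1 with $t_0=0$ and $t_1=T$ holds for every Lipschitz $f_0$. In that case $\psi(\pi^0)$ is automatically nonempty and bounded, by step 3.

We turn to linear models with complete recourse, that is, $C_t=\mathbb R_+^{n_t}$ and $A_t(C_t)=\mathbb R^{s_t}$ with $s_t\ge1$ for $t\ge2$. Adding nonnegative solutions of $A_tv=y$ and $A_tv=-y$, for some $y\neq0$, shows that $K_t\ne\{0\}$. By proposition 3.2, the level-set hypothesis of [5] then fails as soon as one of these $\Sigma_t$ is infinite. The argument for [5, corollary 3.3] is therefore not available. Its dual feasibility assumption must also be strengthened, since zero costs give an unbounded solution set. Theorem 3.1 yields the following replacement.

**COROLLARY 3.4**

*Assume (A1), (A3), equal exponents $p_t$, and complete recourse for $t\ge2$. Let $\mathcal F^0_1$ be trivial, $A_1=0$, $g_1=0$ and $f_0(v)=\sum_tq_t\cdot v_t$. Let $A_{ti}$ be nonrandom for $i\ge2$. Suppose that*

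(a) *the only $(d_2,\dots,d_T)\ge0$ with $A_td_t+\sum_{1<i<t}A_{ti}d_i=0$ for all $t\geq2$ and $\sum_{t\ge2}q_t\cdot d_t\le0$ is zero;*

(b) *the function $Q(v_1):=\inf\{f(x):x\in M(\pi^0),\ x_1=v_1\}$ has a nonempty bounded set of minimizers on $C_1$.*

*Then theorem 3.1 applies, with $P=P_d$ and $t_0=t_1=1$.*

*Proof*

Assumptions (A1)–(A5) hold, and (a) is (3.3). Fix $v_1\in C_1$. Choosing points of least norm successively gives a feasible process with $x_1=v_1$, by (3.1) and (A3). Step 3, with $C_1$ replaced by $\{v_1\}$ and $R=|v_1|$, shows that the infimum $Q(v_1)$ is attained. Hence $\psi(\pi^0)\neq\emptyset$.

If $R$ bounds the minimizers of $Q$, then $\psi(\pi^0)\subseteq\psi_R(\pi^0)$. This set is bounded by step 3. □

For $T=2$, condition (a) says that $A_2^\top u<q_2$ holds componentwise for some $u$. The corollary then gives norm stability of the first- and second-stage decisions jointly.

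The following examples show the limits of theorem 3.1.

**EXAMPLE 3.5**

Let $\Omega=(0,1)$ carry Lebesgue measure, and let both $\sigma$-algebras of a two-stage model equal $\Sigma$. Take $p_1=p_2=p$ and data in $L_\infty$. Consider
$$\min\{Ex_2:x_1\in C_1,\ x_2=\xi_2x_1\}.$$
Let $\rho$ be continuous and strictly increasing on $[0,1]$, with $\rho(0)=0$. Put $\xi_2^0=\rho$ and $\xi_2^\varepsilon=\rho-\rho(\varepsilon)$. In both cases below, $\psi(\pi^0)=\{0\}$.

(a) Let $C_1=[0,1]$. The perturbed solution has $x_1=1_{(0,\varepsilon)}$. It moves by at least $\varepsilon^{1/p}$, while the data move by $\rho(\varepsilon)$, which may tend to zero arbitrarily fast. So (iii) admits no general rate. It also fails in the $L_\infty$-norm.

(b) Let $C_1=\mathbb R_+$. The perturbed value is $-\infty$ for every $\varepsilon>0$. So (A5) cannot be omitted.

**EXAMPLE 3.6**

Let $f_0=0$, $C_t=[0,1]$, $A_t=0$ and $g_t=0$. Every adapted process with values in $[0,1]^T$ is optimal. If some $\mathcal F^0_t$ is atomless, $\psi(\pi^0)$ is not norm compact. Thus (iii) cannot be strengthened to norm convergence of subsequences.

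Moreover, for $B\in\mathcal F_t^k$ and $\mathcal F^0_t$-measurable $z_t$,
$$E|1_B-E[1_B|\mathcal F_t^0]|\le2E|1_B-z_t| .$$
So for this program the conclusion (iii) implies (F2). Condition (F2) can therefore not be weakened in general.

*Remark 3.7*

The conditions on the filtrations cover three common kinds of approximation.

(a) If $\sup_{|Z|\le1}E|E[Z|\mathcal F_t^k]-E[Z|\mathcal F_t^0]|\to0$ for all $t$, then (F1) and (F2) hold. This is convergence in a uniform filtration distance of the type used in [7].

(b) Suppose that $\mathcal F_t^k\subseteq\mathcal F_t^0$ and $E[Z|\mathcal F_t^k]\to Z$ in $L_1$ for all $Z\in L_1(\mathcal F_t^0)$. This is the case for scenario trees obtained from increasingly fine partitions that generate $\mathcal F^0_t$. Then (F1) holds and $\alpha_k=0$, although the uniform distance in (a) need not tend to zero. If the data converge and the other hypotheses of theorem 3.1 hold, the optimal tree policies approach $\psi(\pi^0)$ in norm.

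(c) Let $\mathcal F^k$ and $\mathcal F^0$ be the natural filtrations of $\xi^k$ and $\xi^0$. Suppose that $\xi^k\to\xi^0$ in probability and that each pair $(\xi^0,\xi^k)$ is a bicausal coupling, as in the definition of the nested distance [1, 16]. For bounded Lipschitz $\theta$, conditioning on $\mathcal F^0_t\vee\mathcal F^k_t$ gives
$$E\big|E[\theta(\xi^0)|\mathcal F^k_t]-E[\theta(\xi^0)|\mathcal F_t^0]\big|\le2E|\theta(\xi^k)-\theta(\xi^0)|\to0 .$$
By density, (F1) holds. Under the other hypotheses of theorem 3.1, a unique optimal policy is thus the norm limit of the perturbed optimal policies.
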